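# Forward Passes Suffice: Optimal Private Zeroth-Order Optimization with Shifted Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Private zeroth-order methods are cheap because they access sensitive data only through noisy loss values, but their guarantees degrade with the model dimension. Public gradients can remove this dependence, at the price of an error floor set by the mismatch between public and private data. We show that both the dimension and the floor disappear when the public distribution *covers* the private one, meaning that their density ratio is at most some $R$. Our method uses the usual privatized two-point queries to learn weights on public examples. After $\tilde O(\log R/\alpha^2)$ private scalars in total, the reweighted public gradient tracks the private gradient to average accuracy $\alpha$ along the trajectory of any first-order optimizer, in any dimension and for any number of steps. This yields $\alpha$-stationary points of non-convex training losses, and excess population risk $\alpha$ for convex losses, from $\tilde O(\log R/\alpha^4)$ forward passes on $\tilde O(\sqrt{\log R}/(\varepsilon\alpha^2))$ private examples. All three private costs are optimal up to logarithmic factors. For general smooth non-convex losses, they remain optimal even among algorithms that may compute private gradients.

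## 1 Introduction

Differentially private (DP) training usually clips one gradient per example [2], which is expensive for large models. Zeroth-order methods replace each gradient by a difference of two loss values, so only a scalar has to be privatized [3, 4]. One scalar, however, says little about a $d$-dimensional gradient. Even for convex losses, accuracy $\alpha$ costs order $d/\alpha^2$ two-point evaluations [5], and privacy costs order $\sqrt d/(\varepsilon\alpha)$ examples [6].

Gong and Li [1] asked whether public data can close the gap between zeroth- and first-order private training. Their PAZO methods guide the search with public gradients and perform well in experiments. Their analysis assumes that public and private gradients differ by at most $\gamma$, and each bound contains a term in $\gamma$ that no amount of private data reduces. Training on the public distribution alone already reaches gradient norm about $\gamma$. It therefore remains to be explained whether a few private scalars can *correct* the bias of public data in high dimension.

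We show that they can, and we determine the cost. The idea is to spend each scalar on the weights of the public examples. A random directional derivative detects a gradient error of norm $\alpha$ with signal $\alpha$, whatever the dimension. Used as an update to the parameters, it removes about a $1/d$ fraction of the squared error. Used as an update to the weights, it gains about $\alpha^2$ in an entropy whose total range is about $\log R$. Our contributions are as follows.

1. **Algorithm design.** We introduce RAZO (reweighting-assisted zeroth-order optimization). It releases the same kind of scalar as DPZero [3] and PAZO-M [1], and turns these scalars into a stochastic gradient oracle for any first-order optimizer.
2. **Convergence analysis.** We bound the bias of this oracle along every adaptive trajectory (Theorem 4.2) and derive non-convex and convex guarantees (Theorems 4.3 and 4.4). The private costs do not depend on the dimension, the smoothness, or the initial suboptimality. Under coverage there is no error floor, even if only a $1/R$ fraction of the public data is relevant.
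3. **Lower bounds.** Each private cost is optimal up to logarithmic factors (Theorem 5.1). For general smooth non-convex losses, access to private gradients does not reduce any of them (Theorem 5.2).

| Resource | RAZO | Lower bound |
|---|---|---|
| Points at which private losses are evaluated | $\kappa/\alpha^2$ | $\kappa/\alpha^2$ |
| Private per-example forward passes | $\kappa/\alpha^4$ | $\kappa/\alpha^4$ |
| Private examples | $\sqrt\kappa/(\varepsilon\alpha^2)$ | $\sqrt\kappa/(\varepsilon\alpha^2)$ |
| Public examples (convex losses) | $R\kappa/\alpha^2$ | $R/\alpha^2$ |

*Table 1: The cost of accuracy $\alpha$ in high dimension, with $\kappa=\log_2R$. The upper bounds hold simultaneously. Here and in $\tilde O$, we hide only powers of $\log(\kappa/(\alpha\delta))$. In effect, $\kappa/\alpha^2$ takes the place of $d$.*

## 2 Related Work and Preliminaries

**Differential privacy.** The private dataset is $S=(\xi_1,\dots,\xi_n)$. Neighboring datasets differ by the replacement of one example. Two laws $\mu,\mu'$ are *$(\varepsilon,\delta)$-close* if $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ and $\mu'(E)\le e^\varepsilon\mu(E)+\delta$ for every event $E$.

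**Definition 2.1** (Differential privacy [10]). An algorithm is $(\varepsilon,\delta)$-DP if, for every public dataset, its output laws on neighboring private datasets are $(\varepsilon,\delta)$-close.

Without distribution shift, combining public and private data does not improve worst-case convex rates beyond the better of two baselines: discarding the private data, or treating all data as private [7, 8]. Setlur, Thaker and Ullman [9] reach a similar conclusion for shifted Gaussian means and linear regression. Under coverage, the two sources are complementary. Block et al. [21] use a bounded density ratio for a different purpose, oracle-efficient private learning of function classes.

**Zeroth-order optimization.** For a loss $f(x;\xi)$ and a distribution $\pi$, write $\pi(\varphi)$ for the mean of $\varphi$ and $f_\pi(x)=\pi(f(x;\cdot))$. Let $P_S$ be the empirical distribution of $S$, and let $f_S=f_{P_S}$. For $u$ uniform on $\sqrt d\,\mathbb S^{d-1}$, the clipped two-point query is

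$$q_{x,u}(\xi)=\operatorname{clip}_C\!\left(\frac{f(x+\lambda u;\xi)-f(x-\lambda u;\xi)}{2\lambda}\right)\in[-C,C].\tag{1}$$

Several methods combine such queries with surrogate gradients [12, 13, 14]. They estimate the missing part of the gradient in parameter space, and the rates in [13, 14] carry a factor of $d$ for that part.

**Differentially private zeroth-order optimization.** Existing methods release a noisy batch average of (1) and move along $u$ [3, 4]. DPZero avoids polynomial dependence on $d$ when the Hessian has low effective rank [3]. PAZO-P and PAZO-S avoid it by searching among public gradients, which introduces the floor in $\gamma$ [1]. We assume no low-rank structure.

**Private multiplicative weights.** Our weight update descends from Hardt and Rothblum [15]. Liu et al. [16] run that update on public records for query release, and Chen et al. [22] privately mix public datasets to improve private learning. Multiplicative weights was applied to convex losses in [17, 18]. Feldman [20] combines it with random distinguishing queries to bound statistical query complexity.

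The closest result is that of Ghazi et al. [19]. They answer vector queries with a dimension-free sample bound of the same form as ours, with the size of a known finite domain in place of $R$. Their mechanism reads full private gradients. Ours reads loss values and knows the public distribution only through samples.

## 3 RAZO: Reweighting-Assisted Private Zeroth-Order Optimization

### 3.1 Learning Public Weights from Private Scalars

We have $n'=mk$ i.i.d. public examples from a distribution $Q$, independent of $S$. We split them into $m$ groups of size $k$. Given a score function $h$ on examples, a group $G$ and a pool $U$ of groups define the probability measures

$$W_G^h(\varphi)=\frac{\sum_{\zeta\in G}e^{h(\zeta)}\varphi(\zeta)}{\sum_{\zeta\in G}e^{h(\zeta)}},\qquad W_U^h=\frac1{|U|}\sum_{G\in U}W_G^h .$$

An *optimizer* is any rule that chooses the next point from the earlier gradient estimates and its own independent coins.

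---

**Algorithm 1: RAZO**

**Input:** an optimizer, rounds $T$, steps per round $J$, private batch size $b$, clipping threshold $C$, smoothing parameter $\lambda$.

Set $h_1=0$ and $\beta=1/(4C^2)$. Let $U$ contain all $m$ groups. For $t=1,\dots,T$:

1. For $j=1,\dots,J$:
   - Receive $x_{t,j}$ from the optimizer and record $U_{t,j}=U$.
   - Remove a uniformly random group $G$ from $U$.
   - Return $g_{t,j}=W_G^{h_t}(\nabla f(x_{t,j};\cdot))$ to the optimizer.
2. Draw $j_t$ uniformly from $[J]$ and $u_t$ uniformly from $\sqrt d\,\mathbb S^{d-1}$. Set $q_t=q_{x_{t,j_t},u_t}$ and $W_t=W^{h_t}_{U_{t,j_t}}$.
3. Sample a batch $B_t$ of $b$ private examples without replacement. Release $y_t=\frac1b\sum_{\xi\in B_t}q_t(\xi)+z_t$, where $z_t\sim\mathcal N(0,C^2/b)$.
4. Set $r_t=y_t-W_t(q_t)$ and $h_{t+1}=h_t+\beta r_tq_t$.

---

Only Step 3 touches private data. Maintaining the scores takes at most two forward passes per public example per round. Each $g_{t,j}$ takes one backward pass on a weighted public batch.

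Fix $R\ge2$, $\alpha\in(0,1/4]$, $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $J\ge1$. For $M$-Lipschitz, $L$-smooth losses we set

$$\begin{gathered}k=\lceil18R\ell\rceil,\qquad b=\lceil\ell/\alpha^2\rceil,\qquad T=\lceil b\ln k\rceil,\qquad m=16\ell TJ,\\ C=M\sqrt{2\ell},\qquad \lambda=\frac{\alpha M}{Ld},\qquad n_0=\left\lceil\frac{16\ell\sqrt{bT}}{\varepsilon}\right\rceil.\end{gathered}\tag{2}$$

Here $\ell$ is the least positive integer for which these choices satisfy $\ell\ge\ln(3T^2/\delta)$. With $\kappa=\log_2R$, we have $\ell=O(\log(\kappa/(\alpha\delta)))$, and hence

$$T=\tilde O(\kappa/\alpha^2),\qquad 2bT=\tilde O(\kappa/\alpha^4),\qquad n_0=\tilde O\big(\sqrt\kappa/(\varepsilon\alpha^2)\big).$$

### 3.2 Privacy Guarantees of RAZO

Call $\Pi=(x_{t,j_t},u_t,r_t)_{t\le T}$ the *transcript*. It determines the final score function $h_{T+1}$.

**Proposition 3.1.** *If $n\ge n_0$, then the released scalars, the iterates and the transcript are jointly $(\varepsilon,\delta/T)$-DP. For a fixed removal order, $\Pi$ is also $(1,\delta/T)$-DP with respect to replacing a public group that is never removed.*

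Both statements are used in the accuracy proof. In high dimension, neither sample need represent its population at adaptively chosen points, and the two samples may be disjoint. Privacy allows us to compare their scores nonetheless, in the spirit of adaptive data analysis [24].

## 4 Convergence Analysis

We assume that the private examples are independent, which includes the case of a fixed dataset. The data domain is a standard Borel space. We write $\pi\le RQ$ if $\pi(A)\le RQ(A)$ for every event $A$.

**Definition 4.1** ($(R,\gamma)$-similarity). The private data and $Q$ are $(R,\gamma)$-similar if there is a Markov kernel $\nu(\cdot\mid\xi)$ such that $\nu_S=\frac1n\sum_i\nu(\cdot\mid\xi_i)$ satisfies

$$\mathbb E\,\nu_S\le RQ\qquad\text{and}\qquad\mathbb E\sup_x\|\nabla f_S(x)-\nabla f_{\nu_S}(x)\|^2\le\gamma^2.$$

The algorithm does not know $\nu$, and the proof uses the second condition only at the iterates. The definition covers three useful cases.

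- **Gradient similarity.** Taking $\nu(\cdot\mid\xi)=Q$ gives the $\gamma$-similarity of [1].
- **Coverage.** If $S\sim P^n$ with $P\le RQ$, the identity kernel gives $\gamma=0$. Examples are class imbalance, and public corpora in which only a $1/R$ fraction comes from $P$.
- **Fixed datasets.** If $Q$ is uniform on $R$ public examples, then $\gamma$ is the error of the best fixed convex combination of their gradients.

**Assumption 1.** Each $f(\cdot;\xi)$ is $M$-Lipschitz on $\mathbb R^d$.

**Assumption 2.** Each $f(\cdot;\xi)$ is $L$-smooth on $\mathbb R^d$.

Let $\bar g_{t,j}=W^{h_t}_{U_{t,j}}(\nabla f(x_{t,j};\cdot))$. This is the conditional mean of $g_{t,j}$ given both datasets and the past.

**Theorem 4.2** (Gradient tracking). *Assume $(R,\gamma)$-similarity and Assumptions 1–2. Run Algorithm 1 with the parameters (2) and $n\ge n_0$. For every optimizer and every $J$, we have $\|g_{t,j}\|\le M$ and*

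$$\frac1{TJ}\sum_{t,j}\mathbb E\|\bar g_{t,j}-\nabla f_S(x_{t,j})\|^2\le8\gamma^2+150\,\alpha^2M^2 .$$

Thus $T$ private scalars support arbitrarily many gradient steps. Additional steps consume only public data.

**Theorem 4.3** (Non-convex losses). *Under the same assumptions, let $\Delta>0$ bound $\mathbb E[f_S(x_{1,1})-\inf f_S]$. Take SGD with stepsize $\alpha^2/L$ as the optimizer, and $J=\lceil L\Delta/(M^2\alpha^4T)\rceil$. A uniformly random iterate $\hat x$ is $(\varepsilon,\delta)$-DP and satisfies*

$$\mathbb E\|\nabla f_S(\hat x)\|^2\le8\gamma^2+153\,\alpha^2M^2 .$$

*The private costs are those of Table 1, and $n'=\tilde O\big(R\kappa/\alpha^2+RL\Delta/(M^2\alpha^4)\big)$.*

*If $S\sim P^n$ and $\varepsilon$ is replaced by $\min\{\varepsilon,\alpha\}$ in $n_0$, then also $\mathbb E\|\nabla f_P(\hat x)\|^2=O(\gamma^2+\alpha^2M^2)$.*

Under coverage, the squared training gradient norm is $\tilde O(M^2\sqrt\kappa/(n\varepsilon))$. It tends to zero with $n$, uniformly in $d$, even when the unweighted public gradient has bias of order $M$.

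**Theorem 4.4** (Convex losses). *Let Assumptions 1–2 hold, let each loss be convex, and let $S\sim P^n$ with $P\le RQ$. Let $\mathcal X$ be closed and convex with diameter $D$. Then $\lceil\log_2(1/\alpha)\rceil$ runs of Algorithm 1 with $J=1$, on disjoint data, give an $(\varepsilon,\delta)$-DP point $\hat x\in\mathcal X$ with*

$$\mathbb Ef_P(\hat x)-\min_{\mathcal X}f_P=O(\alpha MD).$$

*All four costs are those of Table 1. The smoothness $L$ affects only $\lambda$.*

The proofs are in Appendix A.

## 5 Lower Bounds

Let $d_*=\kappa/(\alpha^2\ln(\kappa/\alpha))$. We consider randomized adaptive algorithms with fixed budgets that receive $S\sim P^n$. An algorithm must meet one of the following goals for every $P\le RQ$ and every loss satisfying Assumptions 1–2. For the last two goals, losses are also bounded below.

- **(C)** For convex losses, the expected excess population risk is at most $\alpha MD$.
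- **(P)** $\mathbb E\|\nabla f_P(\hat x)\|\le\alpha M$.
- **(E)** $\mathbb E\|\nabla f_S(\hat x)\|\le\alpha M$, where $n\ge\alpha^{-2}$.

**Theorem 5.1** (Optimality of RAZO). *There are absolute constants $c,\alpha_0>0$ such that the following holds for each goal, whenever $R\ge2$, $\alpha\le\alpha_0$, $\varepsilon\le1$ and $d\ge d_*$.*

*(a) An algorithm that accesses $S$ only through values $f(x;\xi_i)$ needs $cd_*$ distinct query points and $cd_*/\alpha^2$ evaluations. This holds even if it is not private and knows $Q$.*

*(b) An $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon^2/d_*$ needs $n\ge c\sqrt{d_*}/(\varepsilon\alpha)$. This holds even if it reads $S$ directly and knows $Q$.*

*(c) If $d$ is sufficiently large in terms of $n,R,\alpha$, then an $(\varepsilon,\delta)$-DP algorithm with $\delta\le n^{-2}$ that knows $Q$ only through samples needs $n'\ge cR/\alpha^2$.*

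Part (b) shows that first-order methods have no better privacy/utility tradeoff. For non-convex losses, they cannot save private oracle calls either.

**Theorem 5.2** (Private gradients do not help). *For goal (P) in sufficiently high dimension, Theorem 5.1(a) remains true when each evaluation returns both $f(x;\xi_i)$ and $\nabla f(x;\xi_i)$.*

The stationarity instances for Theorem 5.1 are convex with $L\Delta=O(M^2)$. The instance for Theorem 5.2 has dimension and $\Delta$ exponential in $d_*$. That theorem therefore concerns guarantees that are uniform in $d$ and $\Delta$, as our private costs are. Gradients can still save oracle calls on easier classes, such as convex losses. The proofs are in Appendix B.

## 6 Conclusion and Future Work

When public data covers the private distribution, private forward passes suffice to correct its bias in any dimension. The private costs grow only logarithmically with the density ratio, and they are optimal up to logarithmic factors.

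Three questions remain. For non-convex *population* stationarity, our private sample bounds match only when $\varepsilon\lesssim\alpha$. We do not know whether Theorem 5.2 holds with polynomially bounded $L\Delta$. Finally, RAZO moves computation from private to public data, and we have not evaluated this tradeoff experimentally.

## A Detailed Convergence Analysis

### A.1 Privacy of RAZO

We use three standard facts.

- Adding $\mathcal N(0,\sigma^2)$ noise to a statistic of sensitivity $s$ is $(\varepsilon_0,\delta_0)$-DP whenever $s\sqrt{2\ln(1.25/\delta_0)}/\sigma<\varepsilon_0<1$ [10, Theorem A.1].
- Running an $(\varepsilon_0,\delta_0)$-DP mechanism on $b$ of $n$ examples, sampled without replacement, is $\big(\ln(1+\frac bn(e^{\varepsilon_0}-1)),\frac bn\delta_0\big)$-DP [11].
- For any $\delta_1>0$, an adaptive composition of $T$ mechanisms that are each $(\varepsilon_1,\delta_0)$-DP is $\big(\varepsilon_1\sqrt{2T\ln(1/\delta_1)}+T\varepsilon_1(e^{\varepsilon_1}-1),\,T\delta_0+\delta_1\big)$-DP [10, Theorem 3.20].

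*Proof of Proposition 3.1.* Take $\delta_0=\delta/(2T^2)$ and $\delta_1=\delta/(2T)$. The batch mean has sensitivity $2C/b$. Since $b\ge16\ell$, we may take $\varepsilon_0=\sqrt{8\ell/b}<1$. After subsampling, each round is $(\varepsilon_1,\delta_0)$-DP with

$$\varepsilon_1=\frac{2b\varepsilon_0}n=\frac{\sqrt{32b\ell}}n\le\frac{\varepsilon}{\sqrt{8\ell T}}.$$

Composition gives the parameters $\varepsilon/2+\varepsilon^2/(4\ell)\le\varepsilon$ and $\delta/T$. The iterates and the transcript are obtained by post-processing.

For the second claim, fix $S$, the other groups, and all randomness except the noises $z_t$. Given $r_1,\dots,r_{t-1}$, the score $h_t$, the points $x_{t,j}$ and the query $q_t$ do not depend on a group that is never removed. Every pool contains at least $m/2$ groups, so replacing this group changes the mean of $r_t$ by at most $4C/m$. Each round is therefore $(\sqrt{32b\ell}/m,\delta_0)$-DP with respect to it. Since $m\ge16\ell\sqrt{bT}$, the same composition applies with $\varepsilon=1$. ∎

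### A.2 Lemmas

We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random variable $X$.

**Lemma A.1.** *If real random variables $X,X'$ have $(\varepsilon,\delta)$-close laws and $\varepsilon\le1$, then*

$$|\mathbb EX-\mathbb EX'|\le2\varepsilon\,\mathbb E|X'|+\sqrt\delta\,(\|X\|_2+\|X'\|_2).$$

*Proof.* Their laws satisfy

$$|\mu-\mu'|\le(e^\varepsilon-1)\mu'+(\mu-e^\varepsilon\mu')_++(\mu'-e^\varepsilon\mu)_+.$$

The last two measures have mass at most $\delta$ and are dominated by $\mu$ and $\mu'$, respectively. Integrate $|x|$ and apply Cauchy–Schwarz. ∎

**Lemma A.2** (One query detects a gradient error). *For any fixed $x$ and probability measures $\pi,\pi'$,*

$$\Big|\big(\mathbb E_u[(\pi(q_{x,u})-\pi'(q_{x,u}))^2]\big)^{1/2}-\|\nabla f_\pi(x)-\nabla f_{\pi'}(x)\|\Big|\le2\alpha M.$$

*Proof.* Fix $\xi$ and let $X=\langle u,\nabla f(x;\xi)\rangle$. By smoothness, the difference quotient in (1) is within $L\lambda d/2=\alpha M/2$ of $X$.

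The variable $X$ is symmetric, and its even moments are at most those of $\mathcal N(0,M^2)$. Hence $\Pr(|X|>s)\le2e^{-s^2/(2M^2)}$, and

$$\mathbb E(|X|-C)_+^2\le\int_0^\infty4s\,e^{-(C^2+s^2)/(2M^2)}\,ds=4M^2e^{-\ell}\le\alpha^2M^2/4 .$$

The last step uses $e^{-\ell}\le1/(3T^2)$ and $T\ge\alpha^{-2}\ge16$. Clipping is 1-Lipschitz, so $\|q_{x,u}(\xi)-X\|_2\le\alpha M$. Average over $\pi$ and $\pi'$ by Minkowski's inequality, and use $\mathbb E\langle u,a\rangle^2=\|a\|^2$. ∎

The next lemma links the two samples. Realize the removals by a uniformly random ordering of all groups, and let $G^*$ be the last group in this ordering. It is never removed. It has law $Q^k$ and is independent of $S$ and the other ordered groups.

**Lemma A.3** (A public group scores as high as the private data). *For $h=h_{T+1}$,*

$$\mathbb E\,\nu_S(h)\le\mathbb E\max_{\zeta\in G^*}h(\zeta)+8+\frac{\beta^2C^2}2\sum_t\mathbb Er_t^2 .$$

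*Proof.* Draw $I$ uniformly from $[n]$ and $\zeta_0\sim\nu(\cdot\mid\xi_I)$, using fresh randomness. Then $\mathbb E\nu_S(h)=\mathbb Eh(\zeta_0)$.

Rerun the algorithm with $\xi_I$ replaced by an independent copy. Given $I$, the new transcript has the law $\mathcal L$ of $\Pi$ and is independent of $\zeta_0$. Proposition 3.1 and $\mathbb E\nu_S\le RQ$ therefore give, for every event $E$,

$$\Pr((\zeta_0,\Pi)\in E)\le3R\,(Q\otimes\mathcal L)(E)+1/T.$$

Resampling $G^*$ in the same way shows that the law of $(G^*,\Pi)$ is $(1,1/T)$-close to $Q^k\otimes\mathcal L$.

An inequality $\mu(E)\le a\mu'(E)+1/T$ for all $E$ says that $(\mu-a\mu')_+$ has mass at most $1/T$. Disintegrate the three resulting positive parts with respect to $\Pi$. This gives nonnegative functions $p_1,p_2,p_3$ of $\Pi$, each of mean at most $1/T$, such that almost surely, for all $A$ and $E$,

$$\begin{aligned}\Pr(\zeta_0\in A\mid\Pi)&\le3RQ(A)+p_1,\\ \Pr(G^*\in E\mid\Pi)&\le3Q^k(E)+p_2,\\ Q^k(E)&\le3\Pr(G^*\in E\mid\Pi)+p_3 .\end{aligned}$$

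Let $p=\min\{1,\,p_1+p_2+p_3+1/T\}$, so that $\mathbb Ep^2\le\mathbb Ep\le4/T$. We claim that for every $A$,

$$\Pr(\zeta_0\in A\mid\Pi)\le\Pr(G^*\text{ meets }A\mid\Pi)+p.\tag{3}$$

Suppose first that $Q(A)\ge1/(18R)$. A fresh group misses $A$ with probability at most $e^{-\ell}$. By the second inequality, $G^*$ misses $A$ with conditional probability at most $3e^{-\ell}+p_2\le1/T+p_2$, which gives (3).

Otherwise, a fresh group meets $A$ with probability at least $1-e^{-18RQ(A)}\ge9RQ(A)$. By the third inequality, $G^*$ meets $A$ with conditional probability at least $3RQ(A)-p_3$. The first inequality then gives (3).

Given $\Pi$, the function $h$ is fixed and $|h|\le H:=\beta C\sum_t|r_t|$. Apply (3) to $A=\{h>s\}$ and integrate over $s\in[-H,H]$. Taking expectations,

$$\mathbb Eh(\zeta_0)-\mathbb E\max_{G^*}h\le2\,\mathbb E[Hp]\le4\sqrt{\mathbb EH^2/T}\le8+\frac{\mathbb EH^2}{2T}.$$

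Finally, $H^2\le T\beta^2C^2\sum_tr_t^2$. ∎

### A.3 Gradient Tracking

*Proof of Theorem 4.2.* We use a log-sum-exp potential over groups, as in contrastive estimation [23]:

$$\Phi_U(h)=\frac1{|U|}\sum_{G\in U}\ln\sum_{\zeta\in G}e^{h(\zeta)}.$$

Let $U_t$ be the pool at the start of round $t$, let $U_{T+1}$ be the final pool, and let $V_t=U_{t,j_t}$. Hoeffding's lemma, applied within each group, gives

$$\Phi_{V_t}(h_{t+1})\le\Phi_{V_t}(h_t)+\beta r_tW_t(q_t)+\tfrac12\beta^2C^2r_t^2.\tag{4}$$

Removing groups does not change the expected potential. To see this, condition on both datasets, the optimizer's coins and the earlier rounds. Then $h_t$ is fixed and $V_t$ is obtained from $U_t$ by uniform removals, so $\mathbb E\Phi_{V_t}(h_t)=\mathbb E\Phi_{U_t}(h_t)$.

Next condition also on $j_t$, the first $j_t-1$ removals of round $t$, and $(u_t,B_t,z_t)$. These determine $V_t$ and $h_{t+1}$, while the remaining removals are still uniform. Hence $\mathbb E\Phi_{U_{t+1}}(h_{t+1})=\mathbb E\Phi_{V_t}(h_{t+1})$.

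We have $\Phi_{U_1}(0)=\ln k$, and $G^*$ is a uniform element of $U_{T+1}$ given the run. Summing (4) yields

$$\mathbb E\max_{G^*}h_{T+1}\le\mathbb E\Phi_{U_{T+1}}(h_{T+1})\le\ln k+\beta\sum_t\mathbb E[r_tW_t(q_t)]+\frac{\beta^2C^2}2\sum_t\mathbb Er_t^2 .$$

Since $\nu_S(h_{T+1})=\beta\sum_tr_t\nu_S(q_t)$, Lemma A.3 gives

$$\sum_t\mathbb E\big[r_t\,(\nu_S(q_t)-W_t(q_t))\big]\le4C^2(\ln k+8)+\frac14\sum_t\mathbb Er_t^2.\tag{5}$$

Put $a_t=P_S(q_t)-W_t(q_t)$ and $s_t=P_S(q_t)-\nu_S(q_t)$. Given the data and everything before Step 3 of round $t$, the residual $r_t$ has mean $a_t$ and variance at most $2C^2/b$. The left side of (5) therefore equals

$$\sum_t\mathbb E[a_t(a_t-s_t)]\ge\sum_t\mathbb E\big[\tfrac34a_t^2-s_t^2\big].$$

Also $\mathbb Er_t^2\le\mathbb Ea_t^2+2C^2/b$. Lemma A.2 and Definition 4.1 give $\mathbb Es_t^2\le2\gamma^2+8\alpha^2M^2$. Substituting these bounds into (5),

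$$\frac1T\sum_t\mathbb Ea_t^2\le4\gamma^2+16\alpha^2M^2+\frac{8C^2(\ln k+8)}T+\frac{C^2}b\le4\gamma^2+71\alpha^2M^2.$$

The last step uses $C^2/b\le2\alpha^2M^2$, $T\ge b\ln k$ and $\ln k\ge3.5$.

Let $e_{t,j}=\nabla f_S(x_{t,j})-\bar g_{t,j}$. The direction $u_t$ is independent of $(S,x_{t,j_t},W_t)$, and $j_t$ is independent of the steps in round $t$. Lemma A.2 thus gives

$$\frac1J\sum_j\mathbb E\|e_{t,j}\|^2=\mathbb E\|e_{t,j_t}\|^2\le2\,\mathbb Ea_t^2+8\alpha^2M^2 .$$

Averaging over $t$ proves the bound. Each $g_{t,j}$ is a convex combination of gradients, so its norm is at most $M$. ∎

### A.4 Convergence for Non-Convex Losses

*Proof of Theorem 4.3.* Number the steps $s=1,\dots,TJ$ and put $\eta=\alpha^2/L$. Smoothness and the inequality $\langle g,g-e\rangle\ge\frac12\|g\|^2-\frac12\|e\|^2$ give

$$\mathbb Ef_S(x_{s+1})\le\mathbb Ef_S(x_s)-\frac\eta2\mathbb E\|\nabla f_S(x_s)\|^2+\frac\eta2\mathbb E\|e_s\|^2+\frac{L\eta^2M^2}2 .$$

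Sum over $s$ and apply Theorem 4.2. The first claim follows because $2\Delta/(\eta TJ)+L\eta M^2\le3\alpha^2M^2$.

For the population claim, $\hat x$ is $(\alpha,\alpha^2)$-DP by Proposition 3.1. Define

$$Z_i=\nabla f(\hat x;\xi_i)-\nabla f_P(\hat x),\qquad Y=\frac1n\sum_iZ_i,\qquad X_i=\langle Z_i,Y-Z_i/n\rangle.$$

Define $X_i'$ from $S$ by the same formulas, but with $\hat x$ taken from a run in which $\xi_i$ is resampled. That output is independent of $\xi_i$, jointly with the other examples, so $\mathbb EX_i'=0$. The laws of $X_i$ and $X'_i$ are $(\alpha,\alpha^2)$-close.

The vector $Y-Z_i/n$ has the same law in both experiments. Hence $\|X_i\|_2$ and $\|X_i'\|_2$ are both at most $2M(\|Y\|_2+2M/n)$. By Lemma A.1,

$$\|Y\|_2^2\le\frac1n\sum_i\mathbb EX_i+\frac{4M^2}n\le8\alpha M\Big(\|Y\|_2+\frac{2M}n\Big)+\frac{4M^2}n .$$

Since $n\ge\alpha^{-2}$, we obtain $\|Y\|_2=O(\alpha M)$. As $Y=\nabla f_S(\hat x)-\nabla f_P(\hat x)$, the claim follows. ∎

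### A.5 Convergence for Convex Losses

*Proof of Theorem 4.4.* We follow the localization scheme of [25]. Let $I=\lceil\log_2(1/\alpha)\rceil$ and $\mu_i=2^i\alpha M/D$, and pick $w_0\in\mathcal X$. Phase $i$ uses a fresh private sample $S_i$ of size $n_0$ and fresh public data. Each private example enters one phase, so privacy follows from Proposition 3.1 and post-processing.

In phase $i$, let $w_i^*$ minimize

$$\Psi_i(x)=f_{S_i}(x)+\tfrac{\mu_i}2\|x-w_{i-1}\|^2$$

over $\mathcal X$. The optimizer starts at $x_1=w_{i-1}$ and iterates

$$x_{s+1}=\operatorname{Proj}_{\mathcal X}\Big(x_s-\frac{g_s+\mu_i(x_s-w_{i-1})}{\mu_is}\Big).$$

It outputs $w_i=\frac1T\sum_{s\le T}x_s$. The final output is $\hat x=w_I$.

This is online gradient descent on the $\mu_i$-strongly convex functions $\langle g_s,x\rangle+\frac{\mu_i}2\|x-w_{i-1}\|^2$. By induction, $\|x_s-w_{i-1}\|\le M/\mu_i$, so their gradients at the iterates have norm at most $2M$. On every run, the regret against every point of $\mathcal X$ is therefore at most $2M^2(1+\ln T)/\mu_i\le2\alpha^2M^2T/\mu_i$ [26].

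The point $w_i^*$ is determined by $S_i$ and $w_{i-1}$, so in expectation we may replace $g_s$ by $\bar g_s=\nabla f_{S_i}(x_s)-e_s$. Strong convexity of $\Psi_i$ and convexity of $f_{S_i}$ give

$$\frac{\mu_i}{2T}\sum_s\mathbb E\|x_s-w_i^*\|^2\le\frac1T\sum_s\mathbb E[\Psi_i(x_s)-\Psi_i(w_i^*)]\le\frac{2\alpha^2M^2}{\mu_i}+\frac1T\sum_s\mathbb E\langle e_s,x_s-w_i^*\rangle .$$

Use $\langle e,y\rangle\le\frac{\mu_i}4\|y\|^2+\|e\|^2/\mu_i$, Theorem 4.2 with $\gamma=0$, and Jensen's inequality. We obtain

$$\mathbb E\|w_i-w_i^*\|^2=O(\alpha^2M^2/\mu_i^2).\tag{6}$$

Stability of regularized empirical risk minimization gives $\mathbb E[f_P(w_i^*)-f_{S_i}(w_i^*)]\le4M^2/(\mu_in_0)$ [27]. Let $w_0^*$ minimize $f_P$ on $\mathcal X$. We have $f_{S_i}(w_i^*)\le\Psi_i(w_{i-1}^*)$, and $w_{i-1}^*$ is independent of $S_i$. Since $n_0\ge\alpha^{-2}$,

$$\mathbb E[f_P(w_i^*)-f_P(w_{i-1}^*)]\le\frac{\mu_i}2\mathbb E\|w_{i-1}-w_{i-1}^*\|^2+\frac{4\alpha^2M^2}{\mu_i}.$$

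By (6), these terms sum to at most $\mu_1D^2/2+\sum_iO(\alpha^2M^2/\mu_i)=O(\alpha MD)$. Finally, $\mu_I\ge M/D$ and (6) give $M\,\mathbb E\|w_I-w_I^*\|=O(\alpha MD)$. ∎

## B Proofs of the Lower Bounds

Put $\ell_0=\ln(\kappa/\alpha)$ and $p=(\alpha/\kappa)^5$. Throughout, $\alpha_0$ is a sufficiently small absolute constant. In this appendix, $T$ is the number of distinct query points and $N$ is the number of per-example evaluations.

### B.1 Optimality of RAZO

*Proof of Theorem 5.1.* Let $\tau=80\alpha$. For parts (a) and (b), we may take $d=\lfloor\kappa/(2000\tau^2\ell_0)\rfloor=\Theta(d_*)$, since the loss can ignore any further coordinates.

**The distributions.** Let $Q$ be $\mathcal N(0,I_d)$ conditioned on $\|\xi\|\le3\sqrt d$. Draw $\theta$ from $\mathcal N(0,\tau^2I_d)$ conditioned on $\frac12\tau\sqrt d\le\|\theta\|\le2\tau\sqrt d$. Let $P_\theta$ be $\mathcal N(\theta,I_d)$ conditioned on

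$$\|\xi\|\le3\sqrt d\qquad\text{and}\qquad\langle\theta,\xi\rangle\le\kappa/3 .$$

Since $\|\theta\|^2\le\kappa/(500\ell_0)$, Gaussian tail bounds show that this conditioning removes mass at most

$$e^{-d/2}+e^{-\kappa^2/(72\|\theta\|^2)}\le p.$$

Consequently $dP_\theta/dQ\le e^{\kappa/3}/(1-p)\le R$. By Cauchy–Schwarz in each direction, $\|\mathbb E_{P_\theta}\xi-\theta\|\le\sqrt p/(1-p)\le\alpha\sqrt d$.

**Reduction to correlation.** Write $\tilde\xi=\xi/(3\sqrt d)$ and $\mu=\mathbb E_{P_\theta}\tilde\xi$. For goal (C), use $f(x;\xi)=-\langle x,\tilde\xi\rangle$ on the unit ball, and set $v=\hat x$.

For goals (P) and (E), use $f(x;\xi)=\frac12(\Gamma(x)-\langle x,\tilde\xi\rangle)$. Here $\Gamma(x)=\|x\|^2/2$ on the unit ball and $\Gamma(x)=\|x\|-1/2$ outside it. This loss is 1-Lipschitz, 1-smooth and bounded below. Either goal implies $\mathbb E\|\nabla\Gamma(\hat x)-\mu\|\le3\alpha$, where for (E) we use $n\ge\alpha^{-2}$. Let $v$ be $\nabla\Gamma(\hat x)$ normalized to unit length, or zero if it vanishes.

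In all three cases, $\|v\|\le1$ and $\mathbb E\langle v,\mu\rangle\ge\|\mu\|-6\alpha$ for each $\theta$. Hence

$$\mathbb E\langle v,\theta\rangle\ge\mathbb E\|\theta\|-20\alpha\sqrt d\ge\tau\sqrt d/4.\tag{7}$$

The *Gaussian experiment* drops the conditioning of both $\theta$ and $P_\theta$. We extend the algorithm to the new inputs within its budget. If the two laws of $(\theta,v)$ have total variation distance $\varrho$, then by Cauchy–Schwarz the values of $\mathbb E\langle v,\theta\rangle$ differ by at most $3\sqrt\varrho\,\tau\sqrt d$. So whenever $\varrho\le1/576$,

$$\mathbb E\langle v,\theta\rangle\ge\tau\sqrt d/8\quad\text{in the Gaussian experiment.}\tag{8}$$

The conditioning of $\theta$ contributes only $e^{-\Omega(d)}$ to $\varrho$.

**Part (a), query points.** A query at $x$ reveals at most the numbers $\langle x,\xi_i\rangle$, $i\le n$. Suppose $T<d$ and fix the algorithm's coins. Orthonormalize the query points and then $v$, padding if necessary, to obtain $v_1,\dots,v_{T+1}$.

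The matrix $Z=[\theta,\xi_1,\dots,\xi_n]$ has a law invariant under orthogonal maps of $\mathbb R^d$. Each $v_{t+1}$ is a function of $v_1^\top Z,\dots,v_t^\top Z$. By induction, given these rows, the component of $Z$ orthogonal to $v_1,\dots,v_t$ is invariant under orthogonal maps of that complement. Therefore

$$\mathbb E\langle v_{t+1},\theta\rangle^2=\frac{\mathbb E\|\theta\|^2-\sum_{s\le t}\mathbb E\langle v_s,\theta\rangle^2}{d-t}.$$

Every term thus equals $\mathbb E\|\theta\|^2/d\le4\tau^2$. Hence $\mathbb E\langle v,\theta\rangle\le2\tau\sqrt{T+1}$, and (7) gives $T+1\ge d/64$.

**Part (a), evaluations.** Suppose $N\le d/\tau^2$. Couple each example in the two experiments when it is first accessed. The coupling fails with probability at most $Np\le\alpha$, so (8) holds.

In the Gaussian experiment, orthonormalize the queries made to each example. Each informative evaluation then returns $\langle v_s,\theta\rangle$ plus fresh $\mathcal N(0,1)$ noise, where $v_s$ is a unit vector determined by the past. The posterior covariance of $\theta$ is

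$$\Big(\tau^{-2}I+\sum_sv_sv_s^\top\Big)^{-1}\succeq\tau^2I-\tau^4\sum_sv_sv_s^\top .$$

Taking traces, the posterior mean has second moment at most $\tau^4N$. Thus $\mathbb E\langle v,\theta\rangle\le\tau^2\sqrt N$, and (8) gives $N\ge d/(64\tau^2)$.

**Part (b).** We use Gaussian fingerprinting [28, 9]. Extend the algorithm by replacing examples outside the ball with zero, which preserves privacy. Suppose $n\varepsilon\le\sqrt d/\tau$.

Coupled datasets differ in at most $np$ positions in expectation. Each replacement changes the output law by at most $3\varepsilon$ in total variation. Since $3\varepsilon np\le3\alpha$, (8) holds.

In the Gaussian experiment, $\mathbb E[\theta\mid S]=\frac{\tau^2}{1+n\tau^2}\sum_i\xi_i$. It follows that

$$\mathbb E\langle v,\theta\rangle=\tau^2\sum_i\mathbb E\langle v,\xi_i-\theta\rangle.\tag{9}$$

Let $v'$ be the output after resampling $\xi_i$ given $\theta$. Then $\langle v',\xi_i-\theta\rangle$ has mean zero and second moment at most 1. Lemma A.1 gives

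$$\mathbb E\langle v,\xi_i-\theta\rangle\le2\varepsilon+2\sqrt{\delta d}.\tag{10}$$

For $\delta\le\varepsilon^2/d_*$, this is at most $4\varepsilon$. Now (8) and (9) give $n\ge\sqrt d/(32\tau\varepsilon)$.

**Part (c).** We adapt the unshifted argument of [7, 9] by diluting the public sample. Let $d$ be large, condition $P_\theta$ only on $\|\xi\|\le3\sqrt d$, and let $Q$ draw from $P_\theta$ with probability $1/R$ and return zero otherwise. Then $P_\theta\le RQ$.

Suppose $n'\le R/\alpha^2$. As $d\to\infty$ the effect of conditioning vanishes, so (7) and (8) hold for large $d$. Identity (9) now sums over the private examples and the nonzero public ones. By Cauchy–Schwarz, the public terms total at most $\sqrt{dn'/R}$. Combining this with (10) and $\delta\le n^{-2}$,

$$\frac1{8\tau}\le\frac{2n\varepsilon}{\sqrt d}+2+\sqrt{\frac{n'}R}.$$

For $d\ge n^2$, this forces $n'=\Omega(R/\alpha^2)$. ∎

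### B.2 Private Gradients Do Not Help

*Proof of Theorem 5.2.* As in lower bounds for local search [29], we hide a long descending path. Each node on the path is marked by a slightly biased coordinate of the data, and each gradient reads only a constant number of coordinates.

Let $\tau\in[\alpha,1/2]$ be a constant multiple of $\alpha$, fixed below. Define $K$ by $K+1=\lfloor\kappa/(2000\tau^2\ell_0)\rfloor$, so that $K=\Theta(d_*)$.

**The distributions.** Take a complete binary tree of depth $K$ with root $o$. An example assigns a sign $\xi_w\in\{\pm1\}$ to each node $w$. Under $Q$, the signs are independent and uniform.

Choose a uniformly random leaf, with path $o=w_0,\dots,w_K$. Let $P^0$ be the product distribution with mean $\tau$ on the path and mean zero elsewhere. Let $P$ be $P^0$ conditioned on $\tau\sum_i\xi_{w_i}\le\kappa/3$. By Hoeffding's inequality, this removes mass at most $p$. On the remaining event,

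$$\frac{dP}{dQ}\le\frac{\prod_i(1+\tau\xi_{w_i})}{1-p}\le\frac{e^{\kappa/3}}{1-p}\le R.$$

Under $P$, the path coordinates are exchangeable with common mean $\tau'\in[\tau/2,3\tau/2]$. The other coordinates remain independent and uniform.

**The loss.** Give the parameter space one orthonormal basis vector $e_w$ per node, and one more for an artificial parent of the root. Set $a_w=(e_w+e_{\operatorname{parent}(w)})/\sqrt2$. For a unit vector $\omega$, call $w$ *active* if $\langle a_w,\omega\rangle>1/4$. Since $\sum_w\langle a_w,\omega\rangle^2\le3$, at most 48 nodes are active.

Let $\phi(y)=(4y-1)_+^2$. Let $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and zero elsewhere, so the integer translates of $\chi$ sum to one. For integers $i$, define

$$A_i(\omega;\xi)=\begin{cases}-\tau\langle a_o,\omega\rangle,&i<0,\\[2pt] \tau-4\sum_{\operatorname{depth}(w)=i}\xi_w\,\phi(\langle a_w,\omega\rangle),&0\le i\le K,\\[2pt] \tau,&i>K.\end{cases}$$

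For $x\ne0$, write $\omega=x/\|x\|$ and $t=\rho\ln\|x\|$, where $\rho\in(0,1]$ is an absolute constant chosen below. Set

$$f(x;\xi)=\|x\|\sum_i\chi(t-i)A_i(\omega;\xi),\qquad f(0;\xi)=0.$$

For $t\le-1$, this is the linear function $-\tau\langle a_o,x\rangle$. For $t\ge K+1$, it equals $\tau\|x\|$. It is therefore bounded below.

The functions $\phi$ and $\chi$ have Lipschitz derivatives, and at most 48 nodes are active. Hence the loss is $M_0$-Lipschitz and $L_0$-smooth for absolute constants $M_0\ge1$ and $L_0$. Its value and gradient at $x$ depend only on the active coordinates of $\xi$.

**Small gradients identify the leaf.** Write $f_P(x)=\tau\|x\|F(t,\omega)$. With $\nabla_\omega$ denoting the gradient on the sphere,

$$\nabla f_P(x)=\tau\big[(F+\rho\,\partial_tF)\,\omega+\nabla_\omega F\big].\tag{11}$$

For $t\le K$, we have

$$F=(1-s)\psi_1(\langle a,\omega\rangle)+s\,\psi_2(\langle a',\omega\rangle),$$

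where $s\in[0,1]$ and $a,a'$ are unit vectors with $\langle a,a'\rangle\in\{1/2,1\}$. Each $\psi_j$ is either $y\mapsto-y$ or $y\mapsto1-\sigma\phi(y)$, with $\sigma=4\tau'/\tau\in[2,6]$. Both functions are nonincreasing, at most $-1/2$ on $[1/2,1]$, and at least $1/2$ on $[-1,-1/2]$. Each equals 1 wherever its derivative vanishes.

We claim that $F$ and $\nabla_\omega F$ cannot vanish together. The vector $-\nabla_\omega F$ is the tangential part of $\lambda_1a+\lambda_2a'$, where $\lambda_1=-(1-s)\psi_1'\ge0$ and $\lambda_2=-s\psi_2'\ge0$. Suppose it is zero.

- If $\lambda_1=\lambda_2=0$, every term with positive weight equals 1, so $F=1$.
- Otherwise, $\omega$ or $-\omega$ is a normalized nonnegative combination of $a$ and $a'$. Then $\langle a,\omega\rangle$ and $\langle a',\omega\rangle$ are both at least $1/2$ or both at most $-1/2$. Hence $|F|\ge1/2$.

This proves the claim. The quantity $F^2+\|\nabla_\omega F\|^2$ is continuous in $(s,\sigma,a,a',\omega)$, and the three vectors may be taken in $\mathbb R^3$. By compactness, it is bounded below by a positive absolute constant. Also, $|\partial_tF|$ is bounded by an absolute constant. Choosing $\rho$ small in (11) gives $\|\nabla f_P(x)\|\ge c_1\tau$ for all $t\le K$, with $c_1\in(0,1]$ absolute.

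If $x=0$, or if $t>K$ and $w_K$ is inactive, then $\|\nabla f_P(x)\|=\tau$. So the gradient norm is below $c_1\tau$ only where the hidden leaf is active.

Now fix $\tau=2M_0\alpha/c_1$. By Markov's inequality, goal (P) makes the hidden leaf active at $\hat x$ with probability at least $1/2$. A uniformly random active node then equals that leaf with probability at least $1/96$. There are $2^K$ leaves. By Fano's inequality, guessing the leaf with any fixed positive probability requires $\Omega(K)$ nats of information.

**Query points.** Queries at $T$ points inspect at most $48T$ nodes. Suppose we are told, for each inspected node, whether it lies on the path. By exchangeability, we can then simulate the inspected coordinates of all $n$ examples without any further knowledge of the leaf. The answers therefore carry at most $48T$ bits about it, and $T=\Omega(K)$.

**Evaluations.** Suppose $N\le K/\tau^2$. Replacing $P$ by $P^0$ changes the success probability by at most $Np\le\alpha$. The algorithm inspects at most $48N$ coordinates of individual examples.

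Under $P^0$, each new coordinate has conditional mean 0 or $\tau$ given the leaf and the past. Its KL divergence from a uniform sign is at most $\tau^2$. By the chain rule, the total information about the leaf is at most $48N\tau^2$. Hence $N=\Omega(K/\tau^2)=\Omega(d_*/\alpha^2)$. ∎
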